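# Exact Image Deblurring from $d+1$ Semialgebraic Blurs of Generic Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that any $N\ge d+1$ semialgebraic blurs of nonzero mass on $\mathbb R^d$ can be jointly inverted by compactly supported distributions, provided that their $N$ sizes avoid a set of Hausdorff dimension at most $d$. Neither the number $d+1$ nor the dimension $d$ can be lowered in general. For generic sizes, this extends the three-squares deconvolution theorem to all semialgebraic apertures and motion paths. Gaussians cut off to a box are also allowed. We apply the result to the noise-free continuous models of Gaussian, out-of-focus and motion blur in the plane. With all three blurs and almost any sizes, the unconstrained projective inertial parallel subgradient extragradient-line algorithm with bounded inertia has error $O(k^{-1/4})$, uniformly on Sobolev balls of sufficiently high order. With any two of them, its worst-case error on a Sobolev ball does not tend to zero.

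*2020 Mathematics Subject Classification.* Primary 44A35; Secondary 14P10, 32A15, 47J25, 94A08.

*Keywords.* Image deblurring, Multichannel deconvolution, Analytic Bezout equation, Three-squares theorem, Variational inequality.

## 1. Introduction and Definitions

We study the recovery of an image $x^\dagger$ from $N$ blurred copies $b_i=A_ix^\dagger$. With $B_ix=A_i^*(A_ix-b_i)$, this is an instance of the problem of common solutions to variational inequalities: find $x^*$ in a closed convex subset $\mathcal C$ of a Hilbert space $H$ such that

$$\langle B_ix^*,x-x^*\rangle\ge0,\qquad \forall x\in\mathcal C,\quad i=1,\dots,N.\tag{1}$$

Suantai, Peeyada, Cholamjiak and Dutta [16] solved (1) by a projective inertial parallel algorithm and tested it on Gaussian, out-of-focus and motion blur. On their grey image, the PSNR was 36.0–42.2 with one blur, 42.1–47.9 with two, and 50.7 with three. Their convergence theorem does not distinguish these cases. This raises the question of how many blurs are needed to recover an image, and whether their shapes matter.

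We work on $\mathbb R^d$. A *blur* is a compactly supported finite real measure $\mu$ with $\mu(\mathbb R^d)\ne0$, acting by convolution. Its transform is the entire function $\hat\mu(\zeta)=\int e^{-i\zeta\cdot x}d\mu(x)$. For $r>0$, the same blur at *size* $r$ is the image $\mu^r$ of $\mu$ under $x\mapsto rx$, so $\widehat{\mu^r}(\zeta)=\hat\mu(r\zeta)$. Blurs $\mu_1,\dots,\mu_N$ are *strongly coprime* if there are compactly supported distributions $\nu_i$ with

$$\nu_1*\mu_1+\dots+\nu_N*\mu_N=\delta.\tag{2}$$

In that case every distribution $f$, with no restriction on its growth, satisfies

$$f=\sum_{i=1}^N\nu_i*(\mu_i*f).\tag{3}$$

Thus a bounded part of the image is recovered exactly from a bounded part of the data, with a finite loss of derivatives and without boundary conditions.

The classical results concern discs and squares. In 1972, Zalcman [19] showed that a function on the plane is determined by its integrals over all discs of two radii, unless their ratio is a quotient of zeros of $J_1$. In 1977, Berenstein and Taylor [1] proved uniqueness for three squares with pairwise incommensurable sides. Petersen and Meisters [15] obtained (2) for cubes under a non-Liouville condition. Berenstein, Taylor and Yger [2, 3] developed the deconvolution problem (2) systematically, including pairs of discs and polygonal apertures. See [5, 7] for surveys and further examples. As far as we know, these verifications all use a special formula for $\hat\mu$, in terms of Bessel functions or exponential polynomials.

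For kernels on a fixed lattice, (2) is a polynomial identity, and generic solvability with $d+1$ kernels is known [10, 13]. Recently, Fu et al. [8] treated $d+1$ discrete boxes of coprime sizes. In the continuum, counting dimensions is not sufficient. Gurevich [9] constructed systems of convolution equations whose transforms have no common complex zero, but which still have nonzero solutions.

In this paper we show that, within the following class and for generic sizes, $d+1$ blurs suffice whatever their shapes.

**Definition 1.1.** (a) A blur $\mu$ is *semialgebraic* if

$$\int\varphi\,d\mu=\int_S\varphi(p(y))\,g(y)\,dy,$$

where $S\subset\mathbb R^\ell$ is a bounded semialgebraic set, and $p:S\to\mathbb R^d$ and $g:S\to\mathbb R$ are bounded semialgebraic maps.

(b) A blur $\mu$ is a *line blur* if $\int\varphi\,d\mu=\int_a^b\varphi(yv)g(y)\,dy$, where $v\in\mathbb R^d$, $a<b$, $g\in C^2[a,b]$ and $g(a)g(b)\ne0$.

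(c) A blur is *admissible* if it is a finite convolution of blurs of these two kinds.

Class (a) contains the uniform measure on any bounded set of positive volume described by finitely many polynomial inequalities. No convexity, connectedness or smoothness is required. It also contains motion along any piecewise polynomial path, and finite sums of point masses with nonzero total mass. A Gaussian with diagonal covariance, cut off to a coordinate box, is a convolution of line blurs.

We use two known results. Put $w(\zeta)=(2+|\zeta|)e^{|\operatorname{Im}\zeta|}$. Let $\mathcal A$ be the algebra of entire functions on $\mathbb C^d$ bounded by a power of $w$. By the Paley–Wiener–Schwartz theorem, it consists of the transforms of compactly supported distributions.

**Lemma 1.2** (Hörmander [11]). *Functions $F_1,\dots,F_N\in\mathcal A$ generate the unit ideal if and only if $\max_i|F_i|\ge w^{-A}$ on $\mathbb C^d$ for some $A$.*

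**Lemma 1.3** (regularity of periods [6, 14]). *Let $X$ be a complex affine variety of pure dimension $\ell$. Let $\Gamma\subset X$ be a compact semialgebraic $\ell$-chain whose boundary lies in a subvariety $X'$ of smaller dimension. Let $\omega$ be a polynomial $\ell$-form, and let $h_b(x)$ be a polynomial in $x$ and $b\in\mathbb C^k$. Suppose that $h_b$ has no zero on $\Gamma$ for $b$ in a domain $U_0$, and that $\Phi(b)=\int_\Gamma\omega/h_b$ is not identically zero.*

*Then there are a polynomial $\Delta\not\equiv0$ and an integrable system $dY=\Omega Y$, with $\Omega$ rational and holomorphic on $U=\{\Delta\ne0\}$, having the following properties.*

*(i) Locally on $U\cap U_0$, $\Phi$ is the first component of a solution.*

*(ii) Let $D$ be a disc and $D^*$ a disc punctured at $0$. If $\phi:D\times D^*\to U$ is holomorphic, and meromorphic along $\varepsilon=0$, then the pulled-back system has a fundamental matrix $W(z,\varepsilon)\varepsilon^E$. Here $E$ is constant, and $W$ is holomorphic on $D\times D^*$ and meromorphic along $\varepsilon=0$.*

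This is the regularity of the Gauss–Manin connection [6, II.7.9] for the pairs $(X\setminus\{h_b=0\},X'\setminus\{h_b=0\})$; compare [12]. As usual, resolution of singularities and the exact sequences of relative cohomology reduce pairs to smooth varieties. One takes the class of the integrand as the first basis vector. Property (ii) expresses the moderate growth of solutions [6, II.4.1].

The following notion organizes our proof.

**Definition 1.4.** A blur $\mu$ is *radially coprime* if there are $M,A$ such that

$$\max_{0\le k\le M}\Big|\partial_t^k\hat\mu(t\zeta)\big|_{t=1}\Big|\ge w(\zeta)^{-A},\qquad\forall\zeta\in\mathbb C^d.\tag{4}$$

Let $\theta=\zeta\cdot\nabla$, which is a derivation of $\mathcal A$. By Lemma 1.2, (4) holds for some $M,A$ exactly when the functions $\theta^k\hat\mu$, $k\ge0$, generate the unit ideal. The property is unchanged by dilation and by multiplication by a nonzero constant. Since $w\ge2$, constant factors in (4) can be absorbed into $A$.

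## 2. Main result

**Theorem 2.1.** *Let $d\ge1$ and $N\ge d+1$, and let $\mu_1,\dots,\mu_N$ be admissible blurs on $\mathbb R^d$, not necessarily distinct. Then the set*

$$\mathcal E=\{r\in(0,\infty)^N:\ \mu_1^{r_1},\dots,\mu_N^{r_N}\text{ are not strongly coprime}\}$$

*has Hausdorff dimension at most $d$. In particular, it has Lebesgue measure zero.*

Claims 1–3 below show that every admissible blur is radially coprime. The main step is Claim 2, which obtains (4) from a contour integral, with no asymptotic expansion of $\hat\mu$. Claims 4 and 5 prove the theorem for arbitrary radially coprime blurs.

Claim 1 is a form of the bounded slope principle of Grigoriev, Yakovenko and Binyamini–Novikov–Yakovenko [4, 17]; we prove the version that we need. The use of Taylor polynomials in Claim 5 follows the idea of Yomdin's quantitative Sard theorem [18]. The letter $C$ denotes positive constants that may change from line to line.

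*Proof.* In Claims 1 and 2, $\mu$ is semialgebraic, has mass $1$, and is supported in the unit ball. Put

$$\Phi(s,\zeta)=\int\frac{d\mu(x)}{s-\zeta\cdot x},\qquad (s,\zeta)\in U_0=\{|s|>|\zeta|\}.$$

**Claim 1.** *There are $m\ge1$, a polynomial $\Delta(s,\zeta)\not\equiv0$ divisible by $s$, and rational functions $c_k$ with $\Delta c_k$ polynomial, such that*

$$\partial_s^m\Phi+\sum_{k<m}c_k\,\partial_s^k\Phi=0,\qquad |c_k(s,\zeta)|\le C\rho(s,\zeta)^{k-m}.\tag{5}$$

*The equation holds on $U_0\cap U$ and the inequality on all of $U=\{\Delta\ne0\}$. Here $\rho(s,\zeta)$ is the distance from $s$ to the zeros of $\Delta(\cdot,\zeta)$.*

After removing a null set, we may assume that $S$ is open and that $p,g$ are analytic on it. The closure of the graph of $(p,g)$, oriented by $S$, is a compact semialgebraic chain $\Gamma$ in the coordinates $(y,x,u)$. We have

$$\Phi=\int_\Gamma \frac{u\,dy_1\wedge\dots\wedge dy_\ell}{s-\zeta\cdot x}.$$

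So Lemma 1.3 applies, with $X$ the Zariski closure of $\Gamma$.

Let $\Omega_s$ be the coefficient of $ds$ in $\Omega$. Define row vectors by $q_0=(1,0,\dots,0)$ and $q_{k+1}=\partial_sq_k+q_k\Omega_s$. Then $\partial_s^kY_1=q_kY$ for every solution $Y$. Let $m$ be the first index for which there is a relation $q_m+\sum_{k<m}c_kq_k=0$ with rational coefficients. The first component of every solution then satisfies the equation in (5). Multiply $\Delta$ by a polynomial so that $s$ divides $\Delta$, each $\Delta c_k$ is a polynomial, and $q_0,\dots,q_{m-1}$ are independent at every point of $U$.

Suppose that some $\rho^{m-k}|c_k|$ is unbounded on $U$. This function is semialgebraic, so it tends to infinity along a semialgebraic arc $(s(\varepsilon),\zeta(\varepsilon))\in U$ as $\varepsilon\downarrow0$. Write $\rho(\varepsilon)$ for the value of $\rho$ on the arc. By Puiseux's theorem, after replacing $\varepsilon$ by a power of $\varepsilon$, the functions $s,\zeta,\rho$ extend meromorphically to a complex neighbourhood of $0$. Set

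$$\phi(z,\varepsilon)=(s(\varepsilon)+\rho(\varepsilon)z,\ \zeta(\varepsilon)).$$

Write $\Delta\circ\phi=\varepsilon^a\Delta_0(z,\varepsilon)$, where $a\in\mathbb Z$, $\Delta_0$ is holomorphic and $\Delta_0(\cdot,0)\not\equiv0$. For real $\varepsilon>0$, the function $\Delta_0(\cdot,\varepsilon)$ has no zero in $|z|<1$. By Hurwitz's theorem, neither has $\Delta_0(\cdot,0)$. Hence $\phi$ maps $D\times D^*$ into $U$, where $D=\{|z|<1/2\}$ and $D^*$ is a small punctured disc.

Take $W$ from Lemma 1.3(ii). For $\varepsilon\ne0$, the entries of its first row solve

$$\partial_z^mf+\sum_{j<m}\gamma_j\,\partial_z^jf=0,\qquad\gamma_j=\rho(\varepsilon)^{m-j}\,c_j\circ\phi.\tag{6}$$

The rows $\rho(\varepsilon)^j(q_j\circ\phi)W$, $j<m$, are independent. So some $m$ of these entries have a Wronskian $\mathcal W\not\equiv0$ with respect to $z$. Multiplying them by a power of $\varepsilon$, we obtain solutions $f_1,\dots,f_m$ that are holomorphic across $\varepsilon=0$.

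If $\mathcal W(\cdot,0)\equiv0$, then a nontrivial constant linear combination of the $f_j$ is divisible by $\varepsilon$. Replace one of the $f_j$ occurring in it by the quotient. This lowers the order of vanishing of $\mathcal W$ along $\varepsilon=0$ by one. After finitely many steps, $\mathcal W(\cdot,0)\not\equiv0$.

By Cramer's rule, $\gamma_k$ is now holomorphic near every point $(z,0)$ with $\mathcal W(z,0)\ne0$. The coefficients of the negative powers in its Laurent expansion in $\varepsilon$ are holomorphic on $D$ and vanish on an open set. Hence they vanish identically. Thus $\gamma_k(0,\varepsilon)$ is bounded, which contradicts the choice of the arc.

**Claim 2.** *There are $n$ and $C$ such that, for every $\zeta\in\mathbb C^d$,*

$$J:=\max_{0\le l\le n}\Big|\partial_t^l\hat\mu(t\zeta)\big|_{t=1}\Big|\ge C^{-1}(2+|\zeta|)^{-C}e^{-|\operatorname{Im}\zeta|}.\tag{7}$$

Let $n$ bound the degrees in $s$ of $\Delta$ and of all $\Delta c_k$. By continuity, it suffices to prove (7) when $\Delta(\cdot,\zeta)\not\equiv0$, with constants independent of $\zeta$. Fix such a $\zeta=\xi+i\eta$, and write $\rho(s)=\rho(s,\zeta)$. Let $z_j$ be the zeros of $\Delta(\cdot,\zeta)$, with multiplicity. There are at most $n$ of them, and one is $0$, so $\rho(s)\le|s|$.

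Let $a_m$ be $\Delta(\cdot,\zeta)$ divided by the largest modulus of its coefficients. Put $a_k=c_ka_m$ for $k<m$, and

$$L=\sum_{k\le m}a_k(s)\partial_s^k=\sum_{k\le m}\sum_{j\le n}a_{kj}s^j\partial_s^k.$$

On at least one of the circles $|s|=2,4,\dots,2n+2$ we have $\rho\ge1$. On that circle $|a_k|\le C$, by (5). Cauchy's estimates give

$$|a_{kj}|\le C.\tag{8}$$

Write $a_m=a_*\prod_j(s-z_j)$. The normalization gives $1\le|a_*|\prod_j(1+|z_j|)$. If $\rho(s)\ge1$, then $1+|z_j|\le(2+|s|)|s-z_j|$. Therefore

$$|a_m(s)|\ge(2+|s|)^{-n}\qquad\text{whenever }\rho(s)\ge1.\tag{9}$$

For $\tau\in\{0,1\}$, define

$$\Psi_\tau(s)=\int\frac{e^{i\tau(s-\zeta\cdot x)}}{s-\zeta\cdot x}\,d\mu(x).$$

These functions are holomorphic outside the rectangle $\Pi=\{|\operatorname{Re}s|\le|\xi|,\ |\operatorname{Im}s|\le|\eta|\}$. Moreover, $L\Psi_0=0$ there, by Claim 1 and analytic continuation.

With $G(t)=\hat\mu(t\zeta)$, we have

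$$\Psi_\tau(s)=-i\int_\tau^\infty e^{its}G(t)\,dt,\qquad\operatorname{Im}s>|\eta|.$$

Put $h_k(t)=(it)^kG(t)$. Repeated integration by parts gives

$$L\Psi_\tau(s)=e^{i\tau s}P_\tau(s)-i\int_\tau^\infty e^{its}\sum_{k,j}a_{kj}(i\partial_t)^jh_k(t)\,dt,\tag{10}$$

where

$$P_\tau(s)=\sum_{k,j}a_{kj}\sum_{l<j}s^{j-1-l}\big((i\partial_t)^lh_k\big)(\tau).$$

First take $\tau=0$. The integral in (10) tends to zero as $s\to i\infty$, so the polynomial $P_0$ is zero. By uniqueness of the Laplace transform, the sum under the integral vanishes for $t>0$.

Now take $\tau=1$ and write $\Psi=\Psi_1$. By (8), (10) and analytic continuation,

$$L\Psi=e^{is}P_1(s)\ \text{ outside }\Pi,\qquad|P_1(s)|\le CJ(1+|s|)^n.\tag{11}$$

We use (11) to bound $\Psi$ in terms of $J$. Choose

$$a\in[|\xi|+1,|\xi|+2n+1],\qquad b\in[|\eta|+1,|\eta|+2n+1]$$

so that $\rho\ge1$ on the four lines $\operatorname{Re}s=\pm a$ and $\operatorname{Im}s=\pm b$. This is possible because there are at most $n$ points $z_j$. Set

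$$V(s)=\sum_{k<m}\rho(s)^k|\Psi^{(k)}(s)|.$$

The function $\rho$ is $1$-Lipschitz. By (5), (9) and (11), the derivative of $V$ along any of the four lines satisfies, almost everywhere,

$$|V'|\le\frac{C}{\rho}V+CJ(2+|s|)^{2n+m}e^{-\operatorname{Im}s}.$$

On a segment $[s,s']$ of such a line,

$$\int_{[s,s']}\frac{|d\sigma|}{\rho(\sigma)}\le\sum_j\int_{[s,s']}\frac{|d\sigma|}{|\sigma-z_j|}\le2n\log(1+|s-s'|).$$

Gronwall's inequality therefore yields

$$V(s')\le(1+|s-s'|)^CV(s)+CJ\int_{[s,s']}(1+|\sigma-s'|)^C(2+|\sigma|)^Ce^{-\operatorname{Im}\sigma}|d\sigma|.\tag{12}$$

Take $s'=a+ib$ and $s=a+iy$, and let $y\to\infty$. By the definition of $\Psi$, we have $V(s)=O(y^me^{-y})$ for our fixed $\zeta$. The first term in (12) disappears, leaving $V(a+ib)\le CJ(2+|\zeta|)^C$.

Next apply (12) successively to the four sides of the rectangle $\mathcal R$ with vertices $\pm a\pm ib$. We obtain

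$$|\Psi|\le CJ(2+|\zeta|)^Ce^{|\eta|}\qquad\text{on }\partial\mathcal R.$$

On the other hand, Fubini's theorem and the residue theorem give

$$\oint_{\partial\mathcal R}\Psi(s)\,ds=2\pi i\,\mu(\mathbb R^d)=2\pi i.$$

Since $\partial\mathcal R$ has length at most $C(2+|\zeta|)$, this proves (7).

**Claim 3.** *Every admissible blur is radially coprime.*

Claim 2 covers semialgebraic blurs. For a line blur, $\hat\mu(\zeta)=f(z)$, where $z=v\cdot\zeta$ and $f(z)=\int_a^bg(y)e^{-iyz}dy$. The derivatives in (4) are $z^kf^{(k)}(z)$. Integration by parts gives

$$izf(z)=g(a)e^{-iaz}-g(b)e^{-ibz}+R(z).$$

Both $R$ and $R'$ are $O(|z|^{-1}e(z))$, where $e(z)=\max(|e^{-iaz}|,|e^{-ibz}|)$. Solve this identity and its derivative for the two exponentials. For large $|z|$, we get

$$e(z)\le C\big((1+|z|)|f(z)|+|zf'(z)|\big),$$

which gives (4) in that range. In a bounded disc, $f$ has finitely many zeros, each of finite order, and $f(0)\ne0$. Hence $\max_{k\le M}|z^kf^{(k)}(z)|$ is bounded away from zero there, for some $M$. So line blurs are radially coprime.

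Finally, let $F_1,F_2$ be transforms of radially coprime blurs. Suppose that all $\theta^k(F_1F_2)$ lie in a maximal ideal $\mathfrak m$ of $\mathcal A$. Let $k_1,k_2$ be the least integers with $\theta^{k_1}F_1\notin\mathfrak m$ and $\theta^{k_2}F_2\notin\mathfrak m$. Leibniz's rule gives

$$\theta^{k_1+k_2}(F_1F_2)\equiv\binom{k_1+k_2}{k_1}\theta^{k_1}F_1\,\theta^{k_2}F_2\not\equiv0\pmod{\mathfrak m},$$

a contradiction. Thus radial coprimeness is preserved by convolution.

**Claim 4.** *Let $Q\subset\mathbb R^N$ be a bounded cube, $Z\subset Q$ and $0<\varepsilon\le1$. Suppose that for each $I\subset\{1,\dots,N\}$ with $|I|=d+1$ there is a nonzero complex polynomial $P_I$ of degree at most $D$ with this property: for every $r\in Z$, the point $r_I=(r_i)_{i\in I}$ is within $\varepsilon$ of a complex zero of $P_I$ in the maximum norm. Then $Z$ meets at most $C\varepsilon^{-d}$ cubes of the grid of mesh $\varepsilon$, where $C$ depends only on $Q,N,D$.*

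Let $c$ be the lower corner of a grid cube meeting $Z$, and fix $I$. Put $p_\alpha=\varepsilon^{|\alpha|}|\partial^\alpha P_I(c_I)|$. There is a zero of $P_I$ within $2\varepsilon$ of $c_I$. Thus $P_I$ is nonconstant, and Taylor's formula gives

$$p_0\le e^{2(d+1)}\max_{\alpha\ne0}p_\alpha.$$

Choose a nonzero $\alpha$ attaining this maximum, and write $\alpha=\beta+e_j$ with $j\in I$. The polynomial $u(t)=\partial^\beta P_I(c_I+te_j)$ satisfies

$$u'(0)\ne0,\qquad|u(0)|\le e^{2(d+1)}\varepsilon|u'(0)|.$$

So it has a zero with $|t|\le De^{2(d+1)}\varepsilon$. Consequently, once $I,j,\beta$ and the coordinates $c_l$, $l\in I\setminus\{j\}$, are given, there are at most $C$ possible values of $c_j$.

Start with all $N$ indices. Take $I$ to be the first $d+1$ remaining indices, record $(j,\beta)$, and remove $j$. Repeat until $d$ indices remain. There are boundedly many possible records, and at most $C\varepsilon^{-d}$ choices for the remaining coordinates. The removed coordinates are recovered in reverse order, with at most $C$ choices for each.

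**Claim 5.** *The set $\mathcal E$ has Hausdorff dimension at most $d$.*

It suffices to treat $\mathcal E\cap Q$, where $Q=[1/\Lambda,\Lambda]^N$ and $\Lambda>1$. Put $G_i(t,\zeta)=\hat\mu_i(t\zeta)$. By Claim 3, there are positive integers $M,A$ such that

$$\max_{k\le M}|\partial_t^kG_i(t,\zeta)|\ge w(\zeta)^{-A},\qquad t\in[1/\Lambda,\Lambda].\tag{13}$$

Let $T$ range over the powers of $2$. Increase $A$ if necessary, independently of $K$ and $T$. Differentiation under the integral shows that all derivatives of $G_i$ of order at most $K+1$ are bounded by $C_KT^{A+K+1}$ on the convex set

$$t\in[1/\Lambda,\Lambda],\qquad|\zeta|\le T,\qquad|\operatorname{Im}\zeta|\le\log T.$$

Fix a positive integer $b$, and set

$$\lambda=A+M(b+1),\qquad K=A+\lambda+2M,\qquad\varepsilon=T^{-b}.$$

Call $(r,\zeta)\in Q\times\mathbb C^d$ *bad* if

$$w(\zeta)\le T\quad\text{and}\quad\max_i|G_i(r_i,\zeta)|\le T^{-\lambda}.$$

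Let $\mathcal E_T$ be the set of all $r$ occurring in bad pairs. If $r\in Q$ lies in only finitely many $\mathcal E_T$, then $\max_i|G_i(r_i,\zeta)|\ge C^{-1}w(\zeta)^{-\lambda}$ for all $\zeta$. In that case $r\notin\mathcal E$, by Lemma 1.2. Therefore

$$\mathcal E\cap Q\subset\limsup_{T\to\infty}\mathcal E_T.\tag{14}$$

Cover $Q\times\{|\zeta|\le T\}$ by at most $CT^{2N+6d}$ real cubes of side $T^{-2}$. Consider one that contains a bad pair $(r^0,\zeta^0)$. Let $p_i(t,\zeta)$ be the Taylor polynomial of $G_i$ of total degree $K$ at $(r_i^0,\zeta^0)$. At every bad pair $(r,\zeta)$ in this cube, for $k\le M$ and large $T$,

$$|\partial_t^k(G_i-p_i)(r_i,\zeta)|\le C_KT^{A+K+1}T^{-2(K+1-M)}=C_KT^{-\lambda-1}\le T^{-\lambda}.$$

Together with (13), this shows that the polynomial $q=p_i(\cdot,\zeta)$ satisfies

$$|q(r_i)|\le2T^{-\lambda},\qquad|q^{(k)}(r_i)|\ge\tfrac12T^{-A}\quad\text{for some }1\le k\le M.$$

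If all zeros of $q$ are at distance at least $h>0$ from $r_i$, then $|q^{(k)}(r_i)|\le(K/h)^k|q(r_i)|$. Hence, for large $T$, there is a complex zero $t_i$ of $q$ with

$$|t_i-r_i|\le K(4T^{A-\lambda})^{1/M}\le\varepsilon.$$

So $r$ is within $\varepsilon$ of the projection to $\mathbb C^N$ of

$$\Sigma=\{(t,\zeta)\in\mathbb C^N\times\mathbb C^d:\ p_i(t_i,\zeta)=0\text{ and }p_i(\cdot,\zeta)\not\equiv0\text{ for all }i\}.$$

This set is constructible and has finite fibres over $\zeta$, so its complex dimension is at most $d$. Its projection to any $d+1$ coordinates $t_I$ therefore has empty interior.

Apply quantifier elimination over $\mathbb C$, treating the coefficients of the $p_i$ as parameters. The projection is then described by a Boolean combination of polynomial equations, whose number and degrees are bounded in terms of $K,N,d$. Let $P_I$ be the product of those defining polynomials that are not identically zero. Off the zeros of $P_I$, the Boolean formula has a constant truth value, which must be false. Thus $P_I$ vanishes on the projection, and its degree is bounded independently of $T$ and of the cube.

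Applying Claim 4 in each cube, we cover $\mathcal E_T$ by at most $CT^{2N+6d}\varepsilon^{-d}$ cubes of side $\varepsilon=T^{-b}$. The constant $C$ may depend on $b$, but not on $T$. Given $\sigma>d$, choose $b$ with $b(\sigma-d)>2N+6d$. Then

$$\sum_{T=2,4,8,\dots}T^{2N+6d}\,T^{-b(\sigma-d)}<\infty.$$

By (14), $\mathcal E\cap Q$ has $\sigma$-dimensional Hausdorff measure zero. Since $\sigma>d$ was arbitrary, the theorem follows. $\square$

The next example shows that both numbers in Theorem 2.1 are sharp for this class of blurs.

**Example 2.2.** Let every $\mu_i$ be the uniform measure on $[-\frac12,\frac12]^d$, whose transform is $\prod_j2\sin(\zeta_j/2)/\zeta_j$. For any $d$ sizes, put $\xi=(2\pi/r_1,\dots,2\pi/r_d)$. All $d$ blurs annihilate the bounded image $\cos(\xi\cdot x)$, so $d$ blurs do not suffice. For $N>d$, it follows that $\mathcal E$ contains the $d$-dimensional set $\{r_{d+1}=\dots=r_N=r_1\}$.

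Some restriction on the kernels is also necessary. Finitely many $C^\infty$ blurs are never strongly coprime, because the left side of (2) would be smooth.

Theorem 2.1 also gives a three-squares theorem and a Morera theorem for general semialgebraic shapes.

**Corollary 2.3.** *Let $S\subset\mathbb R^d$ be a bounded semialgebraic set of positive volume. For all $r\in(0,\infty)^{d+1}$ outside a set of Hausdorff dimension at most $d$, the following hold.*

*(i) There is $R>0$ such that, whenever $f$ is locally integrable and*

$$\int_{x+r_iS}f=0\qquad(|x|<R,\ i=1,\dots,d+1),$$

*we have $f=0$ almost everywhere in the unit ball. If these integrals vanish for all $x$, then $f=0$ almost everywhere.*

*(ii) Suppose that $d=2$ and that $S$ is the interior of a semialgebraic Jordan curve. If $f:\mathbb C\to\mathbb C$ is continuous and $\oint_{x+r_i\partial S}f\,dz=0$ for all $x$ and $i=1,2,3$, then $f$ is entire.*

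*Proof.* Apply Theorem 2.1 to $d+1$ copies of Lebesgue measure on $-S$. Part (i) follows from (3) and the compactness of the supports of the $\nu_i$. In (ii), Green's formula shows that the three blurs annihilate the distribution $\bar\partial f$. By (3), $\bar\partial f=0$. $\square$

## 3. Application to image restoration problems

We return to (1), with $\mathcal C=H=L^2(\mathbb R^d)$ over the reals, $A_ix=\mu_i^{r_i}*x$, and exact data $b_i=A_ix^\dagger$. In this setting the auxiliary half-spaces in [16, Algorithm 2.1] are the whole space. Started at zero, that method reads as follows.

**Algorithm 3.1. Initialization:** Choose $\gamma,\kappa\in(0,1)$ and a sequence $\{\alpha_k\}$ with $|\alpha_k|\le\alpha$. Put $x_0=x_1=0$ and $\mathcal C_1=H$.

**Step 1.** Put $w_k=x_k+\alpha_k(x_k-x_{k-1})$ and $y_k^i=w_k-\tau_k^iB_iw_k$, where $\tau_k^i$ is the largest of $1,\gamma,\gamma^2,\dots$ for which

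$$\tau_k^i\|B_iw_k-B_iy_k^i\|\le\kappa\|w_k-y_k^i\|.$$

**Step 2.** Put $z_k^i=w_k-\tau_k^iB_iy_k^i$.

**Step 3.** Let $\bar z_k$ be one of the points $z_k^i$ farthest from $x_k$.

**Step 4.** Put $\mathcal C_{k+1}=\{z\in\mathcal C_k:\|\bar z_k-z\|\le\|w_k-z\|\}$ and $x_{k+1}=P_{\mathcal C_{k+1}}0$.

For $\sigma\ge0$, define the worst-case error on the Sobolev unit ball by

$$e_k(\sigma)=\sup\{\|x_k-x^\dagger\|:\ \|x^\dagger\|_{H^\sigma}\le1\}.$$

**Theorem 3.2.** *(i) If the blurs $\mu_i^{r_i}$ are strongly coprime, then there are $\sigma,C>0$ such that $e_k(\sigma)\le Ck^{-1/4}$ for all $k\ge1$.*

*(ii) If their transforms have a common real zero $\xi_0$, then $e_k(\sigma)\ge(1+|\xi_0|^2)^{-\sigma/2}$ for all $k\ge1$ and $\sigma\ge0$.*

*Proof.* Let $L=\max_i\|A_i\|^2$. The line search gives

$$\tau_k^i\ge\min(1,\gamma\kappa/L),\qquad\|z_k^i-y_k^i\|\le\kappa\|w_k-y_k^i\|.$$

Since $\langle B_iy_k^i,y_k^i-x^\dagger\rangle\ge0$, we have

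$$\|z_k^i-x^\dagger\|^2\le\|w_k-x^\dagger\|^2-\|w_k-y_k^i\|^2+\|z_k^i-y_k^i\|^2\le\|w_k-x^\dagger\|^2.$$

Thus $x^\dagger\in\mathcal C_k$ for every $k$. Put $\delta_k=\|x_{k+1}-x_k\|$. The projection inequality gives

$$\delta_k^2\le\|x_{k+1}\|^2-\|x_k\|^2,\qquad\|x_k-x^\dagger\|^2\le\|x^\dagger\|^2-\|x_k\|^2.\tag{15}$$

(i) By Step 3 and the fact that $x_{k+1}\in\mathcal C_{k+1}$,

$$(1-\kappa)\tau_k^i\|B_iw_k\|\le\|z_k^i-w_k\|\le\|\bar z_k-x_k\|+\alpha\delta_{k-1}\le2\delta_k+2\alpha\delta_{k-1}.$$

Hence $\|B_ix_k\|\le C(\delta_k+\delta_{k-1})$. By (15), $\sum_k\delta_k^2\le\|x^\dagger\|^2$. For each $k$ there is therefore a $j\le k$ with

$$\max_i\|B_ix_j\|\le C\|x^\dagger\|k^{-1/2}.$$

By Lemma 1.2, $\sum_i|\hat\mu_i(r_i\xi)|^2\ge C^{-1}(1+|\xi|)^{-\sigma}$ on $\mathbb R^d$, for some $\sigma>0$. So $x^\dagger=\sum_iA_i^*A_iv$ with $\|v\|\le C\|x^\dagger\|_{H^\sigma}$. Using (15) again,

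$$\begin{aligned}\|x_k-x^\dagger\|^2&\le\|x^\dagger\|^2-\|x_j\|^2\le2\langle x^\dagger,x^\dagger-x_j\rangle\\&=-2\sum_i\langle v,B_ix_j\rangle\le C\|x^\dagger\|_{H^\sigma}^2k^{-1/2}.\end{aligned}$$

(ii) Fix $k$. Let $\mathcal U$ be the span of the monomials of degrees $1,\dots,2k$ in the functions $|\hat\mu_i(r_i\xi)|^2$. This is a finite-dimensional space of real analytic functions, all vanishing at $\pm\xi_0$. The projection of $0$ onto a polyhedron lies in the span of the normals to its defining half-spaces. By induction on the iterations, $\hat x_k=u\,\widehat{x^\dagger}$ for some $u\in\mathcal U$.

Fix $0<h<1$ and put $R=(1+(|\xi_0|+h)^2)^{-\sigma/2}$. Choose a real image with

$$|\widehat{x^\dagger}|^2=R^2\big((1-h)g_n+hg\big).$$

Here $g$ and $g_n$ are even probability densities for Plancherel measure. The density $g$ is uniform on the balls of radius $h$ about $\pm\xi_0$, and $g_n$ is uniform on those of radius $h/n$. Then $\|x^\dagger\|=R$ and $\|x^\dagger\|_{H^\sigma}\le1$.

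By (15), $\|x_k\|\le R$, so $\int|u|^2g\le1/h$. Thus $u$ lies in a bounded subset of $\mathcal U$ that does not depend on $n$. On this subset, $u(\xi)\to0$ uniformly as $\xi\to\pm\xi_0$. Consequently,

$$e_k(\sigma)^2\ge R^2(1-h)\int|1-u|^2g_n\longrightarrow R^2(1-h)\qquad(n\to\infty).$$

Letting $h\to0$ proves (ii). $\square$

We now take $d=2$ and consider the continuous versions of the three blur types in [16]:

(I) a centred isotropic Gaussian cut off to a centred square;

(II) out-of-focus blur, the uniform measure on a disc;

(III) motion blur, the uniform measure on a segment.

**Corollary 3.3.** *Fix the Gaussian blur and the direction of motion.*

*(i) For almost every disc radius and motion length, the three blurs admit the exact local inversion (3). Algorithm 3.1 then satisfies $e_k(\sigma)=O(k^{-1/4})$ for all sufficiently large $\sigma$.*

*(ii) For every choice of sizes, any two of the blurs annihilate a common nonzero bounded image. With one or two of them as input, $\inf_ke_k(\sigma)>0$ for every $\sigma\ge0$.*

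*Proof.* All three blurs are admissible. The null set $\mathcal E$ in Theorem 2.1 is invariant under simultaneous dilation of the sizes, so its section $r_1=1$ is null as well. Part (i) now follows from Theorem 3.2(i).

The transform of (I) is $f(\xi_1)f(\xi_2)$, where $f$ is real on $\mathbb R$ and $f(t)=c\sin(at)/t+O(t^{-2})$ with $a,c>0$. It therefore vanishes on two perpendicular lines. The transform of (II) vanishes on arbitrarily large circles, given by the zeros of $J_1$. The transform of (III) vanishes on a line.

Any two of these zero sets meet at a real point $\xi_0$. The corresponding blurs annihilate $\cos(\xi_0\cdot x)$, and Theorem 3.2(ii) applies. $\square$

Thus, in the continuous model, the six experiments in [16] with one or two blurs fall under part (ii). The experiment with all three falls under part (i), for almost all sizes.

## 4. Conclusions

We have shown that $d+1$ admissible blurs of generic sizes determine every image on $\mathbb R^d$ through a local inversion formula. For each admissible shape, the transform and finitely many of its radial derivatives satisfy Hörmander's lower bound on all of $\mathbb C^d$. This infinitesimal property then passes to any $d+1$ generic dilates.

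The proof does not decide whether a prescribed tuple of sizes is exceptional, and it gives no explicit bounds for the supports or orders of the $\nu_i$. The convergence statements concern exact data in the continuous model, rather than the particular pixel matrices in [16]. We do not claim that the exponent $1/4$ is optimal.
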